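\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\prob}[1]{\mathbb{P}\left(#1\right)}
\DeclareMathOperator{\tr}{tr}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{thm}{Theorem}

\title{Sharp Operator Norm Constants for Sub-Gaussian Matrices\\ with Matching Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, to leading order as $m$ and $n$ grow proportionally, the worst-case operator norm of an $m\times n$ sub-Gaussian matrix with variance proxy $1$ whose entries have the joint moments of independent standard Gaussians up to a fixed order $2k$. No independence is assumed. For square matrices the answer is $c_k\sqrt n$, where $c_0\approx2.216$ is the constant that Liu, Power and Chen's averaged moment generating function bound gives, $c_1\approx2.086$, $c_2\approx2.047$, and $c_k-2$ is of exact order $k^{-2}$. The constant $c_1$ remains optimal when $u^\top Av$ is exactly standard Gaussian for all unit vectors $u,v$. In contrast, no fixed number of matching moments improves the worst-case exponential rate of the tail.
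\end{abstract}

\section{Sub-Gaussian Operator Norm Concentration Inequality}

Bounds on the operator norm of a random matrix are used throughout statistics, numerical linear algebra and control. The benchmark is the $m\times n$ matrix $G$ with independent standard Gaussian entries, whose norm is close to $\sqrt m+\sqrt n$ \cite{BS}. In many problems the entries are dependent and only the one-dimensional marginals are under control. This leads to the following class.

\begin{definition}\label{def:subG}
A random matrix $A\in\R^{m\times n}$ is called sub-Gaussian with variance proxy $\sigma^2$ when
\[
\E\big(e^{\lambda u^\top Av}\big)\le e^{\lambda^2\sigma^2/2},\qquad \forall\lambda\in\R,\ \forall u\in\mS^{m-1},\ \forall v\in\mS^{n-1},
\]
where $\mS^{n-1}$ is the unit sphere of $\R^n$.
\end{definition}

We scale to $\sigma=1$, so that ``sub-Gaussian'' always means variance proxy $1$ in this sense. Liu, Power and Chen proved the following inequality for this class.

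\begin{thm}[{\cite[Theorem 4]{LPC}}]\label{thm:LPC}
For a sub-Gaussian matrix $A\in\R^{m\times n}$ and all $\delta,\varepsilon\in(0,1)$,
\begin{equation}\label{eq:LPC}
\prob{\|A\|^2\le C_1(m+n)+C_2\log\tfrac1\delta}\ge1-\delta
\end{equation}
holds with $C_1=C_1(\varepsilon)=\varepsilon^{-4}\log\frac1{1-\varepsilon^2}$ and $C_2=C_2(\varepsilon)=2\varepsilon^{-4}$.
\end{thm}

When $m=n$ and $\delta$ is fixed, the best choice of $\varepsilon$ bounds $\|A\|$ by about $2.216\sqrt n$, against $2\sqrt n$ for $G$. The more recent inequality of Dartois and McKenna \cite[Theorem 2.1]{DM}, which averages a high moment of $u^\top Av$ over $u$ and $v$, leads to the same constant.

When the rows are independent and isotropic, the Gaussian value is restored. This follows asymptotically from the work of Chafa\"i and Tikhomirov \cite{CT}, and Webb and Lynch-Davies \cite{WL} give sharp tail bounds. When the entries only imitate independent ones up to order $2k$, the standard tool is the trace method, as in \cite{LS}. For fixed $k$ and $m=n$ it gives $\E\|A\|=O(n^{1/2+1/(2k)})$, and it reaches the constant $2$ only when $k\gg\log n$.

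\section{Improved Bound based on Averaged Moment Generating Function}\label{sec:upper}

Theorem \ref{thm:LPC} needs no independence, but it misses the Gaussian constant. How much of the gap can be closed if the entries look independent to low order? We make this question precise as follows.

\begin{definition}
For $k\ge0$, the class $\mM_k$ consists of the sub-Gaussian matrices $A\in\R^{m\times n}$ such that $\E P(A)=\E P(G)$ for every polynomial $P$ of degree at most $2k$ in the entries.
\end{definition}

Thus $\mM_0$ is the class in Theorem \ref{thm:LPC}, and $\mM_1$ asks in addition for uncorrelated entries of variance $1$. Throughout, $k$ is fixed, $m\ge n$, and $m/n\to\alpha\in[1,\infty)$ as $n\to\infty$. Constants may depend on all fixed parameters, but not on $n$.

To state the answer, let $a=\sqrt\alpha$, $b=(1+a)^2$, and for $s>0$
\[
z(s)=1+\alpha+2a\cosh s,\qquad w(s)=\frac{4\alpha\sinh^2s}{z(s)},\qquad
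\rho_k(s)=\begin{cases}e^{-(k+2)s},&k\text{ even},\\[2pt] e^{-(k+1)s}\,\dfrac{1+ae^{-s}}{1+ae^{s}},&k\text{ odd}.\end{cases}
\]
Define $x_k=z(s_k)>b$, where $s_k>0$ solves
\begin{equation}\label{eq:sk}
\int_0^{s}w(t)\,dt=\int_{s}^\infty w(t)\,\frac{\rho_k(t)}{1-\rho_k(t)}\,dt .
\end{equation}
There is exactly one solution, since the left side increases from $0$ to $\infty$ and the right side is positive and decreasing. We will show that
\begin{equation}\label{eq:main}
\lim_{n\to\infty}\ \sup_{A\in\mM_k}\prob{\|A\|^2\ge xn}=\begin{cases}1,&x<x_k,\\0,&x>x_k.\end{cases}
\end{equation}
This section treats $x>x_k$, and Section \ref{sec:lower} constructs the examples for $x<x_k$.

Both halves use the averaged moment generating function (AMGF) of \cite{AT,LPC}. It is the expectation over $A$ of the energy function $\Phi_{m,n}(\lambda A)=\E_{u,v}(e^{\lambda u^\top Av})$, where $u,v$ are independent and uniform on their spheres. The proof of Theorem \ref{thm:LPC} keeps only the top singular value in $\Phi_{m,n}$. We keep all of them, through the Taylor coefficients of $\Phi_{m,n}$.

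\begin{definition}
For $A\in\R^{m\times n}$, let $S=A^\top A/n$ and $p_l(A)=\frac1n\tr S^l$. The numbers $h_j(A)\ge0$ are defined by
\begin{equation}\label{eq:H}
H_A(y)=\sum_{j\ge0}h_j(A)y^j=\det(I-yS)^{-1/2}=\exp\Big(\frac n2\sum_{l\ge1}\frac{p_l(A)}{l}y^l\Big).
\end{equation}
\end{definition}

Write $(t)_j=t(t+1)\cdots(t+j-1)$. Since $H_A(y)=\E_g(e^{yg^\top Sg/2})$ for $g\sim\mathcal N(0,I_n)$ and small $y$, polar coordinates give
\begin{equation}\label{eq:hj}
h_j(A)=\frac{(n/2)_j}{j!}\,\E_v(v^\top Sv)^j,\qquad \gamma_j:=\E h_j(G)=\frac{(n/2)_j(m/2)_j}{j!}\Big(\frac2n\Big)^j .
\end{equation}
Together with $\E_u(u^\top Av)^{2j}=\|Av\|^{2j}(1/2)_j/(m/2)_j$, this yields
\begin{equation}\label{eq:series}
\Phi_{m,n}(\lambda A)=\sum_{j\ge0}\frac{h_j(A)}{\gamma_j}\,\frac{(\lambda^2/2)^j}{j!}.
\end{equation}
We call $A$ \emph{invariant} if $O_1AO_2$ has the law of $A$ for all orthogonal matrices $O_1,O_2$.

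\begin{lemma}\label{lem:coef}
\emph{(a)} If $A$ is sub-Gaussian, then $\E h_j(A)\le e\sqrt j\,\gamma_j$ for all $j\ge1$.

\emph{(b)} If $A$ is invariant and $\E h_j(A)\le\gamma_j$ for all $j$, then $A$ is sub-Gaussian. If moreover $(p_l(A))_{l\le k}$ has the law of $(p_l(G))_{l\le k}$, then $A\in\mM_k$.
\end{lemma}

\begin{proof}
(a) The AMGF is at most $e^{\lambda^2/2}$. Keep the $j$th term of \eqref{eq:series}, set $\lambda^2=2j$, and use $j!\le e\sqrt j\,(j/e)^j$.

(b) By invariance, $\E(e^{\lambda u^\top Av})$ equals the AMGF for all unit $u,v$, so \eqref{eq:series} gives the first claim. For the second, we may replace a polynomial $P$ of degree at most $2k$ by its average over $O_1,O_2$. Restricting to diagonal matrices shows that this average is a symmetric polynomial of degree at most $k$ in the squared singular values. It is therefore a polynomial in $p_1,\dots,p_k$.
\end{proof}

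We next record the growth of $\gamma_j$. Let $\zeta(\beta)=(1+\beta)(\alpha+\beta)/\beta$ and
\[
f_z(\beta)=\int_0^\beta\log\frac{\zeta(t)}{z}\,dt=\beta\log\frac{\zeta(\beta)}z+\log(1+\beta)+\alpha\log\Big(1+\frac\beta\alpha\Big)-\beta .
\]
By Stirling's formula, for every fixed $C$,
\begin{equation}\label{eq:stirling}
\gamma_jz^{-j}=\exp\Big(\frac n2f_z(2j/n)+o(n)\Big)\qquad\text{uniformly in }0\le j\le Cn,\ z>0 .
\end{equation}
For $z=z(s)>b$, the equation $\zeta(\beta)=z$ has the roots $\beta_\pm=\beta_\pm(z)=ae^{\pm s}$. The function $f_z$ increases on $[0,\beta_-]$, decreases on $[\beta_-,\beta_+]$, and increases afterwards. Set
\[
J(z)=-f_z(\beta_+)=\beta_+-\log(1+\beta_+)-\alpha\log(1+\beta_+/\alpha).
\]
For a probability measure $\nu$ on $[0,b]$ and $z>b$, write
\[
p_l(\nu)=\int t^l\,d\nu,\qquad U_\nu(z)=\sum_{l\ge1}\frac{p_l(\nu)}{lz^l}=-\int\log(1-t/z)\,d\nu .
\]
Let $\mu$ be the Marchenko--Pastur law, which has a density supported on $[(a-1)^2,b]$. We use the standard facts that $p_l(G)\to p_l(\mu)$ in $L^1$ and that $\int\frac{t}{z-t}\,d\mu=\beta_-(z)$ \cite[Chapter 3]{BS}. We have $\frac{d}{dz}f_z(\beta_\pm)=-\beta_\pm/z$. Moreover $f_z(\beta_-)\to0$ as $z\to\infty$, and $\beta_+=\beta_-$ at $z=b$. Hence
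\begin{equation}\label{eq:UJ}
f_z(\beta_-)=U_\mu(z),\qquad U_\mu(z)+J(z)=\int_b^z\frac{\beta_+(y)-\beta_-(y)}{y}\,dy=\int_0^sw(t)\,dt .
\end{equation}

The following lemma shows that large spectral moments leave less room for a large norm.

\begin{lemma}\label{lem:prob}
Fix $z>b$ and $q_1,\dots,q_L\ge0$ with $\sum_lq_lz^{-l}<\beta_+(z)$. Let $U_q(z)=\sum_{l\le L}q_lz^{-l}/l$, and let $\mB$ be the event that $p_l(A)\ge q_l$ for all $l\le L$. Then, uniformly over sub-Gaussian $A$,
\begin{align}
\prob{\mB}&\le\exp\Big(-\frac n2\big(U_q(z)-U_\mu(z)\big)+o(n)\Big),\label{eq:bulk}\\
\prob{\mB,\ \|A\|^2\ge zn}&\le\exp\Big(-\frac n2\big(U_q(z)+J(z)\big)+o(n)\Big).\label{eq:top}
\end{align}
\end{lemma}

\begin{proof}
Let $F(y)=\sum_iF_iy^i=\exp(\frac n2\sum_{l\le L}q_ly^l/l)$. By \eqref{eq:H}, $h_i(A)\ge F_i$ on $\mB$. The numbers $F_iz^{-i}/F(1/z)$ form a probability distribution with mean $\frac n2\sum_lq_lz^{-l}$. Put $j=\lfloor n\beta_+/2\rfloor$. By Markov's inequality, this distribution gives $\{0,\dots,j\}$ a mass of at least $c=1-\beta_+^{-1}\sum_lq_lz^{-l}>0$. Thus
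\begin{equation}\label{eq:partial}
\sum_{i\le j}h_i(A)z^{-i}\ge c\,e^{nU_q(z)/2}\qquad\text{on }\mB .
\end{equation}
The maximum of $f_z$ on $[0,\beta_+]$ is $U_\mu(z)$. By Lemma \ref{lem:coef}(a) and \eqref{eq:stirling}, the left side of \eqref{eq:partial} has expectation at most $e^{nU_\mu(z)/2+o(n)}$. This proves \eqref{eq:bulk}.

Let $\xi=\|A\|^2/n$. The series $H_A(y)$ is $(1-\xi y)^{-1/2}$ times a series with nonnegative coefficients, and the $i$th coefficient of $(1-y)^{-1/2}$ lies in $[\frac1{i+1},1]$. Therefore $h_j(A)\ge\xi^{j-i}h_i(A)/(j+1)$ for $i\le j$. If $\xi\ge z$, the left side of \eqref{eq:partial} is then at most $(j+1)^2h_j(A)z^{-j}$. This quantity has expectation at most $e^{-nJ(z)/2+o(n)}$, which proves \eqref{eq:top}.
\end{proof}

By \eqref{eq:top}, the worst spectrum should have the smallest higher moments that the first $k$ moments allow. This is a classical extremal problem of Chebyshev and Markov, and it is solved by quadrature. Let $r=\lceil k/2\rceil$. There is a probability measure $\mu_k$ with $p_l(\mu_k)=p_l(\mu)$ for $l\le k$, whose support consists of $r$ distinct points $t_1,\dots,t_r\in(0,b)$ and, when $k$ is even, the point $0$. It is the Gauss rule of $\mu$ for odd $k$ and the Gauss--Radau rule for even $k$ \cite[Section 1.4]{Gau}. In particular, $\mu_0$ and $\mu_1$ are the point masses at $0$ and at $\alpha$.

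\begin{lemma}\label{lem:quad}
\emph{(a)} For every $l>k$ there is a polynomial $Q_l$ of degree at most $k$ such that $Q_l(t)\le t^l$ on $[0,\infty)$ and $\int Q_l\,d\mu=p_l(\mu_k)<p_l(\mu)$.

\emph{(b)} For $z>b$, the number $U_{\mu_k}(z)+J(z)$ has the sign of $z-x_k$.
\end{lemma}

\begin{proof}
(a) Let $\omega(t)=t^{k+1-2r}\prod_i(t-t_i)^2$, and divide: $t^l=Q_l+\omega R_l$ with $\deg Q_l\le k$. The quotient $R_l$ is the polynomial part of the expansion of $t^{l-k-1}\prod_i(1-t_i/t)^{-2}$ at infinity, so it is monic with nonnegative coefficients. Hence $\omega R_l$ is nonnegative on $[0,\infty)$, zero on the support of $\mu_k$, and positive $\mu$-almost everywhere. The claim follows from $\int Q_l\,d\mu=\int Q_l\,d\mu_k$.

(b) Define rational functions of $z$ by $M_{-1}=-1$, $M_0=0$ and $M_k=\alpha/(z-1-\alpha-M_{k-2})$. Since $\beta_+\beta_-=\alpha$ and $\beta_++\beta_-=z-1-\alpha$,
\[
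\frac{\beta_--M_k}{\beta_+-M_k}=e^{-2s}\,\frac{\beta_--M_{k-2}}{\beta_+-M_{k-2}} .
\]
By induction this ratio equals $\rho_k(s)$, so
\begin{equation}\label{eq:pade}
\beta_--M_k=(\beta_+-\beta_-)\frac{\rho_k}{1-\rho_k}=O(z^{-k-1})\qquad(z\to\infty).
\end{equation}
The function $\widetilde M_k(z)=\int\frac t{z-t}\,d\mu_k$ also equals $\beta_-+O(z^{-k-1})$. Both $M_k$ and $\widetilde M_k$ have denominators of degree at most $r$. If $k=2r$, their difference must therefore vanish. If $k=2r-1$, the difference has a constant numerator, and it vanishes because both functions equal $-1$ at $z=0$. Integrating \eqref{eq:pade} against $dz/z$ now gives
\[
U_\mu(z)-U_{\mu_k}(z)=\int_s^\infty w(t)\frac{\rho_k(t)}{1-\rho_k(t)}\,dt .
\]
By \eqref{eq:UJ}, $U_{\mu_k}(z)+J(z)$ is the left side of \eqref{eq:sk} minus its right side.
\end{proof}

The definition of $\mM_k$ fixes only the \emph{expectation} of $p_k(A)$. We show that sub-Gaussianity forces it to concentrate, and this gives the upper bound.

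\begin{thm}\label{thm:upper}
Let $A=A_n$ be sub-Gaussian matrices with $\E p_l(A)\to p_l(\mu)$ for $1\le l\le k$, which holds in particular if $A\in\mM_k$. Then $\prob{\|A\|^2\ge xn}\to0$ for every $x>x_k$.
\end{thm}

\begin{proof}
We first prove by induction on $l\le k$ that $p_l(A)\to p_l(\mu)$ in probability. Fix $\varepsilon>0$, and take $q_i=(1-\eta)p_i(\mu)$ for $i<l$ and $q_l=p_l(\mu)+\varepsilon$. At $\eta=0$ we have $U_q(z)-U_\mu(z)=\varepsilon z^{-l}/l-O(z^{-l-1})$. We can therefore choose $z$ large, and then $\eta>0$ small, so that Lemma \ref{lem:prob} applies and $U_q(z)>U_\mu(z)$. By \eqref{eq:bulk} and the induction hypothesis,
\[
\prob{p_l(A)\ge p_l(\mu)+\varepsilon}\to0 .
\]
The variables $p_l(A)\le(\|A\|^2/n)^l$ are uniformly integrable by Theorem \ref{thm:LPC}, so $\E(p_l(A)-p_l(\mu))_+\to0$. Since $\E p_l(A)\to p_l(\mu)$, the negative part also tends to $0$ in $L^1$. This completes the induction.

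For $l>k$, Lemma \ref{lem:quad}(a) now gives $p_l(A)\ge\frac1n\tr Q_l(S)$, and the right side tends to $p_l(\mu_k)$ in probability. Take $q_l=(1-\eta)p_l(\mu_k)$ for $l\le L$. Then $\prob{\mB}\to1$ and $\sum_lq_lx^{-l}\le\beta_-(x)<\beta_+(x)$. By Lemma \ref{lem:quad}(b), $U_q(x)+J(x)>0$ when $L$ is large and $\eta>0$ is small. The conclusion follows from \eqref{eq:top}.
\end{proof}

For square matrices, the constant is $c_k=\sqrt{x_k}=2\cosh(s_k/2)$, and \eqref{eq:sk} becomes
\[
\int_0^{s_k}\sinh^2(t/2)\,dt=\int_{s_k}^\infty\frac{\sinh^2(t/2)}{e^{(k+2)t}-1}\,dt .
\]
Numerically, $c_0\approx2.216$, $c_1\approx2.086$, $c_2\approx2.047$ and $c_3\approx2.029$. For every $\alpha$ the sequence $x_k$ decreases strictly, because $\rho_{k+1}<\rho_k$. To find the rate, note that $k^2w(t/k)\to4\alpha t^2/b$ and $\rho_k(t/k)\to e^{-t}$, while $w(t)\le Ct^2e^t$ and $\rho_k(t)\le e^{-kt}$. Dominated convergence in \eqref{eq:sk} gives $ks_k\to\tau$, and so
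\[
x_k=(1+\sqrt\alpha)^2+\frac{\sqrt\alpha\,\tau^2+o(1)}{k^2},\qquad\text{where}\quad\frac{\tau^3}3=\int_\tau^\infty\frac{t^2\,dt}{e^t-1},\quad\tau\approx1.69 .
\]
The classes $\mM_k$ are nested. Hence a sub-Gaussian matrix satisfies $\|A\|\le(1+o(1))(\sqrt m+\sqrt n)$ in probability as soon as the number of matching moments tends to infinity, however slowly.

Lemma \ref{lem:prob} adapts an idea of Guionnet and Husson \cite{GH}. For matrices with independent entries, they compare the mean of a spherical integral with its value at a given spectrum, which was computed in \cite{GM}. Up to normalization, the left side of \eqref{eq:sk} is their rate function for the largest eigenvalue. In their setting the empirical spectrum is close to $\mu$. Here it need not be, and the right side of \eqref{eq:sk} is the gain from replacing $\mu$ by $\mu_k$. The case $q=0$ of \eqref{eq:top}, and thus the case $k=0$ of Theorem \ref{thm:upper}, is essentially the bound of \cite{LPC,DM}.

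\section{Extremal Sub-Gaussian Random Matrices}\label{sec:lower}

In this section, we show that Theorem \ref{thm:upper} is sharp for every $k$. We start from $G$ and replace its spectrum by a bulk close to $\mu_k$ together with one outlier, leaving $p_1,\dots,p_k$ unchanged. The main task is to check that the variance proxy stays exactly $1$.

\begin{thm}\label{thm:lower}
For every $k\ge0$ and $x\in(b,x_k)$, there are invariant matrices $A\in\mM_k$, defined for all large $n$, such that $\prob{\|A\|^2=xn}\to1$.
\end{thm}

\begin{proof}
Fix $x'\in(x,x_k)$ and let $\nu=(1-\eta)\mu_k+\eta\mu_{2k}$. By Lemma \ref{lem:quad}, we can fix $\eta\in(0,1)$ so small that
\begin{equation}\label{eq:nu}
U_\nu(x')+J(x')<0,\qquad p_l(\nu)=p_l(\mu)\quad(l\le k),\qquad p_l(\nu)<p_l(\mu)\quad(l>k).
\end{equation}
The measure $\nu$ has finitely many distinct atoms $y_i$, with masses $\pi_i>0$. At least $k$ of the atoms, say $y_1,\dots,y_k$, are positive. Choose $b'$ with $\max_iy_i<b'<b$, and then $L\ge2k+1$ with $p_L(\mu)>(b')^L$. Put $j_0=\lceil exn\rceil$.

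\emph{A typical event.} Let
\[
\mE=\{|p_l(G)-p_l(\mu)|\le2\eta_n\ \text{ for all }l\le L\}.
\]
Here $\eta_n\to0$ so slowly that $n\eta_n\to\infty$ and that the same event with tolerance $\eta_n$ has probability tending to $1$. Let $Y=\|Ge_1\|^2/n$. We claim that for large $n$,
\begin{equation}\label{eq:tilt}
\frac{\E(h_j(G)1_\mE)}{\gamma_j}=\frac{\E(Y^j1_\mE)}{\E Y^j}\ge\frac12,\qquad 0\le j\le j_0 .
\end{equation}
The equality follows from \eqref{eq:hj} and invariance. Weighting the law of $G$ by $Y^j/\E Y^j$ amounts to rescaling its first column to have an independent $\chi^2_{m+2j}$ squared length. This is a change of rank one. With probability tending to $1$, uniformly in $j\le j_0$, the norms before and after the change are $O(\sqrt n)$. In that case $S^l$ changes by a matrix of bounded norm and rank at most $2l$, so $p_l$ changes by $O(1/n)$ for $l\le L$. This proves \eqref{eq:tilt}.

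\emph{The matrix.} Choose integers $n_i=n\pi_i+O(1)$ with sum $n-1$. Consider the spectrum for $S$ that consists of $x$ and of each $y_i$ repeated $n_i$ times, and let the positions $y_1,\dots,y_k$ vary. The map from these positions to $(p_1,\dots,p_k)$ converges locally in $C^1$ as $n\to\infty$. At the original positions the limit takes the value $(p_l(\mu))_{l\le k}$, and its Jacobian $(l\pi_iy_i^{l-1})_{l,i\le k}$ is an invertible scaled Vandermonde matrix. By the inverse function theorem, for large $n$ these maps have uniformly Lipschitz local inverses on a fixed neighborhood of $(p_l(\mu))_{l\le k}$.

On $\mE$ we can thus move $y_1,\dots,y_k$, measurably and by uniformly $o(1)$ amounts, so that the new spectrum has $p_l=p_l(G)$ for all $l\le k$. Let $D$ be the $m\times n$ nonnegative diagonal matrix for which $D^\top D/n$ has this spectrum. Outside $\mE$ let $D=G$. Finally let $A=O_1DO_2$, where $O_1,O_2$ are Haar orthogonal matrices independent of each other and of $G$.

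For large $n$ we have $\|A\|^2=xn$ on $\mE$. By Lemma \ref{lem:coef}(b), it remains to prove that
\begin{equation}\label{eq:goal}
\E(h_j(A)1_\mE)\le\E(h_j(G)1_\mE)\qquad\text{for all }j .
\end{equation}

\emph{Small $j$.} We work on $\mE$ with $n$ large. Let $\tilde p_l=p_l(A)-x^l/n\ge0$ be the contribution of the bulk. By \eqref{eq:nu}, $p_l(G)-\tilde p_l$ is bounded below by a positive constant for $k<l\le L$. For $l>L$, Jensen's inequality gives $p_l(G)\ge p_L(G)^{l/L}\ge(b')^l\ge\tilde p_l$. The series
\[
B(y)=\exp\Big(\frac n2\sum_{l\le k}\frac{p_l(G)}ly^l+\frac n2\sum_{l>k}\frac{\tilde p_l}ly^l\Big)
\]
has nonnegative coefficients. Writing $\succeq$ for coefficientwise comparison, we get, for some $c>0$,
\[
H_A(y)=B(y)\exp\Big(\frac12\sum_{l>k}\frac{(xy)^l}l\Big),\qquad H_G(y)\succeq B(y)\exp\Big(cn\sum_{l=k+1}^{2k+1}y^l\Big).
\]
The two exponentials agree up to degree $k$. For $i>k$, the $i$th coefficient of the first is at most $x^i$. Such an $i$ is a sum of $d=\lfloor i/(k+1)\rfloor$ integers from $[k+1,2k+1]$. Hence the $i$th coefficient of the second is at least
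\[
\frac{(cn)^d}{d!}\ge\Big(\frac{cn}{i}\Big)^d\ge x^{(2k+1)d}\ge x^i\qquad\text{if }i\le\varepsilon n,\quad\varepsilon:=cx^{-2k-1}.
\]
So $h_j(A)\le h_j(G)$ on $\mE$ for all $j\le\varepsilon n$.

\emph{Intermediate $j$.} Let $\varepsilon n<j\le j_0$ and $\beta=2j/n$. If $\beta\ge\beta_-(x')$, take $z=x'$, so that $f_z(\beta)\ge-J(x')$. Otherwise take $z=\zeta(\beta)\in[x',\zeta(2\varepsilon)]$, so that $\beta=\beta_-(z)$ and $f_z(\beta)=U_\mu(z)$. In both cases \eqref{eq:nu} gives $f_z(\beta)\ge U_\nu(z)+c'$, with $c'>0$ independent of $j$ and $n$. As $z\ge x'>x$, the outlier contributes a bounded factor to $H_A(1/z)$. Thus, uniformly on $\mE$,
\[
h_j(A)z^{-j}\le H_A(1/z)=\exp\Big(\frac n2U_\nu(z)+o(n)\Big).
\]
By \eqref{eq:stirling}, $h_j(A)\le\gamma_je^{-c'n/2+o(n)}\le\gamma_j/2$ on $\mE$ for large $n$. Now \eqref{eq:goal} follows from \eqref{eq:tilt}.

\emph{Large $j$.} We have $\E Y^{j_0}=(2/n)^{j_0}(m/2)_{j_0}\ge(2j_0/(en))^{j_0}\ge(2x)^{j_0}$. For $j>j_0$, Jensen's inequality and \eqref{eq:tilt} give
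\[
\E(Y^j1_\mE)\ge\big(\E(Y^{j_0}1_\mE)\big)^{j/j_0}\ge x^j .
\]
On the other hand, $\|Av\|^2/n\le x$ on $\mE$ for all unit $v$. So \eqref{eq:goal} follows from \eqref{eq:hj}.
\end{proof}

Theorems \ref{thm:upper} and \ref{thm:lower} prove \eqref{eq:main}. Since $\|A\|/\sqrt n$ is uniformly integrable, they also give
\[
\sup_{A\in\mM_k}\E\|A\|=(\sqrt{x_k}+o(1))\sqrt n .
\]
The examples are symmetric in law, so they match the Gaussian moments of order $2k+1$ as well. For $k=0$ they have rank one on $\mE$, and the calculation is close to the second moment computations for spiked models in \cite{MRZ}.

One might suspect that the gap comes from the inequality in Definition \ref{def:subG}. The next theorem shows that it survives when this inequality is an equality.

\begin{thm}\label{thm:gauss}
For every $x<x_1$ there are matrices $A=A_n$ with uncorrelated entries such that $u^\top Av\sim\mathcal N(0,1)$ for all unit vectors $u,v$, and $\prob{\|A\|^2\ge xn}\to1$. For $x>x_1$, this probability tends to $0$ for every sequence of matrices with these marginals.
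\end{thm}

\begin{proof}
The second statement follows from Theorem \ref{thm:upper}, since $\E p_1(A)=m/n$. For the first, it suffices to achieve $\|A\|^2/n\to x$ in probability for each $x\in(b,x_1)$. Put $d=x-\alpha$ and
\[
\varphi(\beta)=\beta-\alpha\log(1+\beta/\alpha)+\log(1-\beta/d),\qquad0\le\beta<d .
\]
Then $\varphi(0)=0$, $\varphi'(0)<0$, and $\varphi'(\beta)=\frac{\beta(x-\zeta(\beta))}{(\alpha+\beta)(d-\beta)}$. The only interior local maximum is at $\beta_+=\beta_+(x)$. Since $(1+\beta_+)(d-\beta_+)=x$, Lemma \ref{lem:quad}(b) gives
\[
\varphi(\beta_+)=J(x)+\log(x/d)=J(x)+U_{\mu_1}(x)<0 .
\]
Hence $\varphi(\beta)\le-c\beta$ on $[0,d)$ for some $c>0$.

Let $T\sim\chi^2_m$ have density $g$. Let $Z=dnv_1^2$, where $v$ is uniform on $\mS^{n-1}$ and independent of $T$, and let $m'=m+n^{2/3}$. The ratio $g(t)/g(t+y)=e^{y/2}(1+y/t)^{1-m/2}$ increases with $t$. So the density $g_1$ of $T+Z$ restricted to the event $\{T\le m'\}$ satisfies
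\[
g_1\le\kappa_ng,\qquad\kappa_n:=\E\big(e^{Z/2}(1+Z/m')^{1-m/2}\big).
\]
The density of $Z$ on $(0,dn)$ is at most $Cy^{-1/2}(1-\frac y{dn})^{(n-3)/2}$. For large $n$, the integrand in $\kappa_n$, including this density, is therefore at most
\[
Cy^{-1/2}\exp\Big(\frac{n-3}2\varphi(y/n)+o(1)\,y\Big)\le Cy^{-1/2}e^{-cy/4},
\]
where the $o(1)$ is uniform in $y$. The integrand converges pointwise to the density of $d\chi_1^2$. Thus $\kappa_n\to1$, and the nonnegative function $g-g_1/\kappa_n$ has integral $\eta_n=1-\prob{T\le m'}/\kappa_n\to0$.

With probability $1-\eta_n$, draw $T$ conditioned on $T\le m'$ and take the squared singular values $T+dn,T,\dots,T$. With probability $\eta_n$, draw one number from the density $(g-g_1/\kappa_n)/\eta_n$ and take all squared singular values equal to it. Let $A$ be the invariant matrix with these singular values. For every unit $v$, the vector $Av$ is rotation invariant and $\|Av\|^2$ has density $g$. Hence $Av\sim\mathcal N(0,I_m)$. The entries are uncorrelated by invariance under sign changes, and $\|A\|^2/n\to\alpha+d=x$ in probability.
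\end{proof}

In particular, a square matrix can have standard Gaussian rows, standard Gaussian columns and uncorrelated entries, and still have norm above $2.08\sqrt n$ with high probability.

So far the failure probability has been fixed. The last theorem shows that when it is exponentially small, matching moments bring no gain.

\begin{thm}\label{thm:tail}
Fix $k\ge0$ and let $P_n(x)=\sup_{A\in\mM_k}\prob{\|A\|^2\ge xn}$. If $x<x_0$, then $P_n(x)\ge n^{-C}$ for some constant $C$ and all large $n$. If $x\ge x_0$, then $P_n(x)=e^{-nJ(x)/2+o(n)}$.
\end{thm}

\begin{proof}
The upper bound is \eqref{eq:top} with $q=0$. For the lower bounds we may assume $x>b$. Let $\theta=\min_{j\ge0}\gamma_jx^{-j}\le1$. Since
\[
\frac{\gamma_{j+1}}{\gamma_j}=\frac{(n+2j)(m+2j)}{2n(j+1)}\ge\max\Big\{\frac n{2(j+1)},\frac{2j}n\Big\},
\]
the sequence $\gamma_jx^{-j}$ is nondecreasing for $j\le n/(2x)$ and for $j\ge xn/2$. In between we use \eqref{eq:stirling}. By Lemma \ref{lem:quad}(b), $J(x)$ has the sign of $x-x_0$. If $x<x_0$, then $f_x>0$ on $(0,\infty)$, and so $\theta=1$ for large $n$. If $x\ge x_0$, then $\min f_x=-J(x)$, and so $\theta\ge e^{-nJ(x)/2-o(n)}$. It thus suffices to prove $P_n(x)\ge n^{-C}\theta$.

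Let $\Gamma$ be the law of $G$. Let $\Lambda$ be the law of $R=\sqrt{xn}\,uv^\top$, with $u,v$ independent and uniform. We add a little of $\Lambda$ to $\Gamma$ and make two corrections.

The first correction restores the moments. Let $\mathrm{He}_l$ be the Hermite polynomials. Choose bounded functions $\psi_0=1,\psi_1,\dots,\psi_{2k}$ with $\E(\psi_i(g)\mathrm{He}_l(g))=1_{\{i=l\}}$ for $0\le i,l\le2k$ and $g\sim\mathcal N(0,1)$. This is possible because the $\mathrm{He}_l$ are linearly independent on $[-1,1]$. For a multi-index $\mathbf i$ on the entries, let $\psi_{\mathbf i}$ and $\mathrm{He}_{\mathbf i}$ be the corresponding products, and set
\[
K=\sum_{|\mathbf i|\le2k}\E\big(\mathrm{He}_{\mathbf i}(R)\big)\,\psi_{\mathbf i}.
\]
The signed measure $\Lambda-K\Gamma$ annihilates all polynomials of degree at most $2k$. The sum has $n^{O(1)}$ terms, each of size $n^{O(1)}$, so $|K|\le n^{C_0}$ for some $C_0$. Averaging $K$ over $O_1,O_2$ preserves both properties, so we may take $K$ invariant.

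The second correction makes room in the AMGF. Let $N=mn$, let $\Gamma_i$ be the law of $\sqrt{1-i/N}\,G$, and set $\Sigma=\sum_{i=0}^{k+1}(-1)^i\binom{k+1}i\Gamma_i$. The density of $\Sigma$ with respect to $\Gamma$ is $O(1)$, since $d\Gamma_i/d\Gamma\le(1-i/N)^{-N/2}$. For a homogeneous polynomial $P$ of degree $2j$,
\[
\int P\,d\Sigma=\Delta_j\,\E P(G),\qquad\Delta_j=\sum_{i=0}^{k+1}(-1)^i\binom{k+1}i\Big(1-\frac iN\Big)^j .
\]
By inclusion--exclusion, $\Delta_j$ is the probability that $j$ uniform draws from $N$ objects include $k+1$ specified ones. So $\Delta_j=0$ for $j\le k$, and $\Delta_j\ge N^{-k-1}$ for $j>k$. Odd polynomials integrate to zero by symmetry.

Put $p=n^{-C}\theta$ and consider
\[
\Gamma-c\Sigma+p(\Lambda-K\Gamma).
\]
For small $c>0$ and large $C$, the measure $\Gamma-c\Sigma-pK\Gamma$ is nonnegative. The display is then an invariant probability law that has the Gaussian moments up to order $2k$ and dominates $p\Lambda$. Let $A$ have this law. Then $\E h_j(A)=\gamma_j$ for $j\le k$. For $j>k$, the bound $h_j(R)\le x^j\le\gamma_j/\theta$ gives
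\[
\E h_j(A)\le\gamma_j\big(1-cN^{-k-1}+n^{-C}+n^{C_0-C}\big)\le\gamma_j
\]
when $C$ and $n$ are large. By Lemma \ref{lem:coef}(b), $A$ is sub-Gaussian. Hence $A\in\mM_k$ and $P_n(x)\ge p$.
\end{proof}

Theorem \ref{thm:tail} shows that the constants in Theorem \ref{thm:LPC} are optimal even within $\mM_k$. Suppose that \eqref{eq:LPC} holds with constants $C_1',C_2'$ for all $\delta$, all $m=n$ and all $A\in\mM_k$. Taking $\delta=e^{-n(J(x)/2+\eta)}$ and letting $\eta\downarrow0$ gives
\[
2C_1'+C_2'J(x)/2\ \ge\ x\ =\ 2C_1(\varepsilon)+C_2(\varepsilon)J(x)/2,\qquad\varepsilon^2=\frac{\beta_+(x)}{1+\beta_+(x)},
\]
for every $x\ge x_0$. The equality is a direct computation with $\alpha=1$. As $x\to\infty$ we have $C_2(\varepsilon)\downarrow2$ and $C_1(\varepsilon)\to\infty$, so $C_2'>2$. Choose $x$ with $C_2(\varepsilon)=C_2'$, or $x=x_0$ if $C_2'$ is too large for this. In both cases $C_1'\ge C_1(\varepsilon)$ and $C_2'\ge C_2(\varepsilon)$. The improvement in Theorem \ref{thm:upper} therefore cannot be expressed by any inequality of the form \eqref{eq:LPC}.

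\section{Conclusion}

This paper determines, for proportionally growing dimensions, how far the AMGF bound on the operator norm can be improved by matching finitely many Gaussian moments. At a fixed confidence level, the worst-case norm in $\mM_k$ is $(\sqrt{x_k}+o(1))\sqrt n$. It is approached by a quadrature spectrum with one outlier, and the constant tends to the Gaussian one at rate $k^{-2}$. At exponentially small failure probabilities, the worst case is the same for every fixed $k$.

The moment hypothesis of Theorem \ref{thm:upper} also holds for sub-Gaussian matrices with $2k$-wise independent entries of variance $1$, by the usual trace computation. Our examples match moments but are not shown to be $2k$-wise independent, and we do not know whether $x_k$ remains optimal under that hypothesis.

\end{document}
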